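\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathcal X}
\newcommand{\bE}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Subpolynomially Many Glauber Scores Suffice\\ under Dobrushin's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score-based samplers on the hypercube aim to move many coordinates for each evaluation of the score, and so to beat the $O(d\log d)$ iterations of Gibbs sampling.
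We show that the polynomial dependence on the dimension can be removed entirely.
For every $\gamma>0$, any target with bounded score that satisfies Dobrushin's condition can be sampled to total variation error $\varepsilon$ from $O((d/\varepsilon)^\gamma)$ evaluations of its Glauber score.
The algorithm only queries vertices of the hypercube. It needs no smooth continuation of the target, no bound on the order of the interactions, and no knowledge of their graph.
More generally, up to a subpolynomial factor, the cost is at most the product of the total influence of the target and its entropy tensorization constant.
\end{abstract}

\section{Introduction}

Let $p(\cdot)$ be a positive distribution on $\X=\{-1,1\}^d$. Gibbs sampling updates one coordinate per iteration. Discrete Langevin algorithms \citep{zhang,bach} update many of them from a single evaluation of a score vector. Their cost is naturally measured by the number of such evaluations, since a learned model returns the whole vector at once.

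\citet{gissler} pointed out that the gradient of $\log p$ depends on an arbitrary continuation to $\bR^d$. They put forward the \emph{Glauber score}, the vector of finite differences of $\log p$, which is intrinsic. Their analysis holds under a uniform version of Dobrushin's condition, and their new error bounds are small only if an iteration flips $O(1)$ coordinates on average, which is the speed of Gibbs sampling. This leaves open how much a score can help:
\begin{quote}
\emph{How many evaluations of the Glauber score does it take to sample from a distribution that satisfies Dobrushin's condition?}
\end{quote}

The closest answers we know of are polynomial in $d$. For pair interactions, the parallel chain of \citet{daipra} is asymptotically accurate when it flips $o(\sqrt d)$ coordinates per step. \citet{lee} samples Ising and high-temperature $p$-spin models in parallel time $\widetilde O(\sqrt d)$; see also \citet{anari}. \citet{liuyin} simulate Gibbs sampling in polylogarithmically many parallel rounds, but every update reads its conditional distribution at a different configuration, which amounts to order $d$ scores per sweep.

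On $\bR^d$, \citet{openai} recently showed that $d^{o(1)}$ exact gradients suffice for well-conditioned log-concave targets; see \citet{guo} for extensions. This result does not apply to the hypercube. A continuation such as the multilinear one has a gradient that averages the score over exponentially many vertices, and Dobrushin's condition only controls sums of differences of order two.

\paragraph{Contributions.}
We prove that the optimal exponent of $d$ is zero (Theorem~\ref{t:main}).

In Section~\ref{sec:gibbs}, we recall that resampling a random block of $k$ coordinates is as effective as about $k$ iterations of Gibbs sampling. In Section~\ref{sec:main}, we show that a block of $d^{1-\gamma}$ coordinates can be resampled from $d^\gamma$ scores (Theorem~\ref{t:block}). The main new ingredient is a recursion on the dimension. We write the coordinates as step functions of Gaussian variables and smooth the energy at a scale $r$. A noisy gradient of the smoothed energy is then a problem of the original kind on a fraction $r$ of the coordinates. It has to be solved $1/r$ times more precisely, but its interactions are $1/r$ times weaker, so it is no harder.

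In Section~\ref{sec:euclid}, we give the Euclidean result that links two levels of this recursion (Theorem~\ref{t:euclid}). It works with noisy gradients and loses almost nothing on the noise level. Section~\ref{sec:examples} gives examples. Proofs are in the appendix.

\section{Glauber score and convergence of block Gibbs sampling}\label{sec:gibbs}

For $f\colon\X\to\bR$, let $\partial_if(x)=\frac12f(1,x_{-i})-\frac12f(-1,x_{-i})$. The Glauber score is $\delta\log p=(\partial_i\log p)_{i\le d}$. Our algorithms evaluate it exactly, at adaptively chosen points of $\X$, and only these evaluations are counted. They know upper bounds on the constants below, and nothing else about $p(\cdot)$.

We define the symmetric influence matrix and the \emph{total influence} of $f$ by
\begin{equation}
A_{ij}(f)=\max_x|\partial_i\partial_jf(x)|,\qquad \Gamma(f)=\max_i\sum_{j}A_{ij}(f).
\end{equation}
Thus $A_{ii}=0$, and flipping $x_j$ changes $\partial_if$ by at most $2A_{ij}$. For the Glauber score, the constants of \citet{gissler} are $\beta_1=\max_x\|\delta\log p(x)\|_\infty$ and $\beta_2=\max_{i,j}A_{ij}(\log p)$, so that $\Gamma(\log p)\le d\beta_2$.

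Let $\mathbf C_{ij}$ be the largest total variation distance between $p(x_i=\cdot\,|x_{-i})$ and $p(y_i=\cdot\,|y_{-i})$, over $x,y$ that differ only at $j$. \emph{Dobrushin's condition} \citep{dobrushin} holds with constant $\alpha<1$ if all row sums, or all column sums, of $\mathbf C$ are at most $\alpha$. Since $p(x_i=1|x_{-i})=(1+\tanh\partial_i\log p(x))/2$, we have
\begin{equation}
\mathbf C_{ij}\le A_{ij}(\log p)\le\cosh^2(\beta_1)\,\mathbf C_{ij}.
\end{equation}
Hence $\Gamma(\log p)<1$ implies Dobrushin's condition, whatever $\beta_1$ is. Conversely, Dobrushin's condition implies $\Gamma(\log p)\le\cosh^2\beta_1$.

We also consider targets with \emph{approximate tensorization of entropy} with constant $c\ge1$, meaning that $\mathrm{Ent}_p(h)\le c\sum_i\bE_p[\mathrm{Ent}_{p(\cdot|x_{-i})}(h)]$ for all $h\ge0$.

Block Gibbs sampling, with kernel $t_k(\cdot|\cdot)$, picks a uniformly random set of $k$ coordinates and resamples them from $p(\cdot)$ conditionally on the others. Item (i) below is a standard coupling bound (see proof in Appendix~\ref{app:gibbs}), and item (ii) is Theorem~1.1 of \citet{lee}.

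\begin{proposition}[Contraction of block Gibbs sampling]\label{p:gibbs}
Let $\theta=k/d$.
\begin{enumerate}
\item[(i)] Under Dobrushin's condition, if $k=1$ or $\theta\le(1-\alpha)^2/2$, then for every $x\in\X$,
$$\TV(t_k^n(\cdot|x),p)\le d\,(1-\theta(1-\alpha)/2)^n.$$
\item[(ii)] Under approximate tensorization, $\KL(\nu t_k\|p)\le(1-c_0\theta/c)\KL(\nu\|p)$ for every distribution $\nu$, where $c_0>0$ is universal.
\end{enumerate}
\end{proposition}

\section{Sampling with subpolynomially many scores}\label{sec:main}

\subsection{Number of score evaluations}

Our main result is the following (see proof in Appendix~\ref{app:main}).

\begin{theorem}\label{t:main}
Let $\gamma\in(0,1)$, $\varepsilon\in(0,1/2)$ and $\Gamma\ge\max\{1,\Gamma(\log p)\}$. A sample within total variation distance $\varepsilon$ of $p(\cdot)$ can be produced with the following number of evaluations of the Glauber score:
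\begin{enumerate}
\item[(i)] at most $C(\gamma,\alpha,\Gamma)\,(d/\varepsilon)^\gamma$, under Dobrushin's condition with constant $\alpha$;
\item[(ii)] at most $C(\gamma)\,(c\Gamma)^{1+\gamma}(d/\varepsilon)^\gamma$, under approximate tensorization with constant $c$.
\end{enumerate}
\end{theorem}

Item (i) covers every target with $\Gamma(\log p)\le\alpha<1$, and every target with bounded score that satisfies Dobrushin's condition. Both items follow from the next result, which makes no mixing assumption (see proof in Appendix~\ref{app:block}).

\begin{theorem}\label{t:block}
For every $\gamma\in(0,1)$ there is $R_0$ with the following property. Let $R\ge\max\{d,R_0\}$ and $\Gamma\ge\Gamma(\log p)$, and suppose that $k\Gamma/d\le R^{-\gamma}$. Then, for every $x\in\X$, one can sample from $t_k(\cdot|x)$ with total variation error at most $1/R$, using at most $R^\gamma$ evaluations of the Glauber score.
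\end{theorem}

The rest of this section describes the algorithm. Throughout, $R\ge d$ is large enough in terms of the fixed parameters.

\subsection{Thinning of the interactions}

An \emph{instance} consists of a set $S$ of free coordinates, values for the other coordinates, a partition of $S$ into \emph{groups} $K$, and known weights $\nu_K\colon\{-1,1\}^K\to[0,\infty)$ that are not identically zero. With $f$ the restriction of $\log p$ to the free coordinates, its law is
$$\mu(x)\propto e^{f(x)}\prod_K\nu_K(x_K).$$
It has \emph{type} $(q,m,w)$ if there are at most $q$ groups, each of size at most $m$, and $\sum_{j\in S\setminus K}A_{ij}(f)\le w$ whenever $i\in K$.

Keeping a random fraction $\theta$ of the groups multiplies $w$ by about $\theta$, apart from strong interactions within small clusters. These clusters can be found and merged. Random restrictions were used for a related purpose by \citet{lee}. See Appendix~\ref{app:thin} for the proof.

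\begin{lemma}\label{l:thin}
Fix $\kappa\in(0,1)$ and $m$, and let $\Lambda=R^\kappa$ and $m'=\lceil4/\kappa\rceil$. For an instance of type $(q,m,w)$ and $\theta\in(0,1]$, certain families of groups can be called \emph{good}, in such a way that subfamilies of good families are good and:
\begin{enumerate}
\item[(i)] A random family that contains any $j$ given groups with probability at most $\theta^j$, for all $j$, is good with probability at least $1-R^{-2}$.
\item[(ii)] If the groups outside a good family are fixed to arbitrary values, then $O(\log R)$ scores suffice to merge the others, at most $m'$ at a time, into an instance of type
$$\big(m'\max\{1,\Lambda\theta q\},\ mm',\ C(m,\kappa)\Lambda\theta w\big).$$
\end{enumerate}
\end{lemma}

\subsection{Gaussian representation}

For $F\colon\bR^n\to\bR$ and $t>0$, we write
\begin{equation}
F_t(z)=\log\bE\exp F(z+\sqrt t\,N),\qquad N\sim\cN(0,I),
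\end{equation}
so that $(F_t)_{t'}=F_{t+t'}$. We generate each group by thresholding two Gaussian variables, as in probit models \citep{albert}. See Appendix~\ref{app:gauss} for the proof.

\begin{lemma}\label{l:gauss}
Consider an instance of type $(q,m,w)$ with $w$ small enough in terms of $m$, and known functions $\varphi_K\colon\{-1,1\}^K\to[-1,1]$. From $2^m$ scores, one can construct maps $X_K\colon\bR^2\to\{-1,1\}^K$, each constant on the cells cut out by at most $2^{m+1}$ axis-parallel lines. With $X(\zeta)=(X_K(\zeta_K))_K$, there is a bounded function $F$ such that:
\begin{enumerate}
\item[(i)] If $\zeta$ has density proportional to $e^{F(\zeta)-|\zeta|^2/2}$, then $X(\zeta)\sim\mu$. Moreover $\bE_\mu\varphi_K$ is a known affine function, with slope at most $6$, of the first coordinate of $\nabla_KF_1(0)$.
\item[(ii)] Changing one $\zeta_K$ changes $F$ by at most $1/2$.
\item[(iii)] For all $z$ and $t>0$, we have $\sqrt t\,\nabla_KF_t(z)=\bE_{\mu_{z,t}}\psi_K$. Here $\mu_{z,t}$ is the law of $X(z+\sqrt t\,\xi)$ when $\xi$ has density proportional to $e^{F(z+\sqrt t\xi)-|\xi|^2/2}$, and
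$$\psi_K(x_K)=\bE[N_K\mid X_K(z_K+\sqrt t\,N_K)=x_K].$$
The law $\mu_{z,t}$ is that of the same instance with other known weights.
\item[(iv)] For all $z$ and $t>0$, $\sqrt t\,\|\nabla F_t(z)\|_\infty\le C(m)w$ and $t\,\|\nabla^2F_t(z)\|_{\rm op}\le C(m)w$.
\end{enumerate}
\end{lemma}

\subsection{A recursion for noisy means}

The central task is to output the vector $(\bE_\mu\varphi_K)_K$ plus Gaussian noise that is \emph{independent across groups}. An unbiased Monte Carlo estimate is not enough, because its errors are correlated. We set
\begin{equation}\label{eq:param}
r=R^{-\gamma/6},\qquad\ell=\lceil12/\gamma\rceil,\qquad\Lambda=R^\kappa=r^{-1/(8\ell)},\qquad m'=\lceil4/\kappa\rceil,
\end{equation}
and, for the levels $l=0,\dots,\ell$,
$$q_l=(m')^l\max\{1,R(\Lambda^2r)^l\},\quad m_l=(m')^{l+1},\quad w_l=r^6\Lambda^2(\Lambda^3r)^l,\quad\sigma_l=\Lambda^{-3}(r/\Lambda^3)^l.$$
At level $l$, the algorithm proceeds as follows:
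\begin{enumerate}
\item[(i)] build the representation of Lemma~\ref{l:gauss}, which reduces the task to a noisy value of $\nabla F_1(0)$;
\item[(ii)] obtain this value from noisy values of $\nabla F_{r^2}$, by Theorem~\ref{t:euclid} below;
\item[(iii)] to obtain a noisy value of $\nabla F_{r^2}(z)$, fix the groups for which $z_K$ is far from the lines of $X_K$, merge the others by Lemma~\ref{l:thin}, and call level $l+1$.
\end{enumerate}
The ratio $w_l/\sigma_l$ stays polynomially small, and a bounded number of coordinates is left at level $\ell$. This gives the following result (see proof in Appendix~\ref{app:mean}).

\begin{proposition}\label{p:mean}
For every instance of type $(q_l,m_l,w_l)$ and all known $\varphi_K$ with values in $[-1,1]$, one can sample from $\cN((\bE_\mu\varphi_K)_K,\sigma_l^2I)$ with total variation error at most $\Lambda^{2(\ell-l)}R^{-2}$, using at most $\Lambda^{2(\ell-l)+1}$ scores.
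\end{proposition}

\section{Gaussian smoothing from noisy gradients}\label{sec:euclid}

Step (ii) relies on the next theorem, proved in Appendix~\ref{app:euclid}. It is essential that $\kappa$ can be arbitrarily small compared with $\omega$, since the loss $R^\kappa$ is paid at every level.

\begin{theorem}\label{t:euclid}
Fix $\omega,\kappa\in(0,1)$, and let $R$ be large enough. Let $n\le2R$, $s\in[R^{-4},R^{-\kappa}]$ and $L=R^{-\omega}s$. Suppose that $V\colon\bR^n\to\bR$ is smooth, with $\|\nabla V\|_\infty\le L$ and $\|\nabla^2V\|_{\rm op}\le L$ everywhere, and that a query at $z$ returns an independent sample from $\cN(\nabla V(z),s^2I)$. With at most $R^\kappa$ queries and total variation error at most $R^{-2}$, one can sample from:
\begin{enumerate}
\item[(a)] $\cN(\nabla V_v(0),R^{2\kappa}s^2I)$, for any given $v\in(0,1]$;
\item[(b)] the density proportional to $\exp(V_{3/4}(z)-2|z|^2)$.
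\end{enumerate}
In (a), each query point is the sum of a vector with law $\cN(0,vI)$ and a vector with sup norm at most $R^{-\omega/2}$.
\end{theorem}

The proof couples the query point with an auxiliary Gaussian vector through a flow that cancels the fluctuations of $\nabla V$ exactly. This flow is computed by less accurate copies of the same algorithm.

Theorem~\ref{t:euclid} is a noisy counterpart of the theorem of \citet{openai}. Its general strategy belongs to the Euclidean literature and is not claimed as new: Gaussian smoothing and the drift of \citet{follmer}, high-order Picard iterations \citep{lsv}, and the absorption of estimation errors into Gaussian noise. We give a full proof because we need noisy queries, control of the output noise, and the location of the queries. For high-accuracy sampling from stochastic gradients at a cost polynomial in the dimension, see \citet{chen}.

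\section{Examples}\label{sec:examples}

\paragraph{Ising and Curie-Weiss models.}
For $p(x)\propto\exp(\sum_{i<j}J_{ij}x_ix_j+h^\top x)$, we have $A_{ij}=|J_{ij}|$. Theorem~\ref{t:main}(i) applies when $\max_i\sum_j|J_{ij}|\le\alpha<1$, for any field $h$ and any unknown graph, sparse or dense. On a square grid this reads $4|J|<1$, whereas $d\beta_2<1$ reads $d|J|<1$.

\paragraph{Interactions of arbitrary order.}
Let $\log p(x)=\sum_Eg_E(x_E)$ up to a constant, where $E$ ranges over subsets of coordinates and the functions $g_E$ are arbitrary. Then
$$\Gamma(\log p)\le\max_i\sum_{E\ni i}(|E|-1)\|g_E\|_\infty.$$
For instance, take overlapping sets of size $m=d^{1/10}$, with each coordinate in at most $\Delta$ of them, and any functions with $|g_E|\le1/(2m\Delta)$. Each $g_E$ has $2^m$ free parameters, and its differences of high order need not be smaller than those of order two. Still, $d^{o(1)}$ scores suffice to sample.

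\section{Conclusion}

Under Dobrushin's condition with bounded total influence, the Glauber score alone reduces the cost of sampling from $O(d\log d)$ to $d^{o(1)}$ evaluations. The result concerns query complexity with exact scores. Its constants grow very quickly as $\gamma\to0$, and we do not propose the algorithm for practical use. It remains open whether polylogarithmically many scores suffice for this whole class, and what accuracy a learned score must have for a similar gain.

\appendix

\section{Proof of Proposition~\ref{p:gibbs}(i)}\label{app:gibbs}

We recall Dobrushin's coupling, which is valid on any product of finite sets. Given $S$ and two configurations $x,y$, the conditional laws on $S$ given $x_{S^c}$ and $y_{S^c}$ can be coupled so that the vector $e$ of disagreement probabilities satisfies
\begin{equation}\label{eq:dob}
e\le\sum_{j\ge0}(\mathbf C_{SS})^j\,\mathbf C_{SS^c}\,(\mathbf 1\{x_i\ne y_i\})_{i\notin S}.
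\end{equation}
Indeed, run two Gibbs samplers on $S$ that update the same coordinate with a maximal coupling. A stationary law of the pair is a coupling with $e\le\mathbf C_{SS}e+\mathbf C_{SS^c}(\mathbf 1\{x_i\ne y_i\})_{i\notin S}$.

Now let two block Gibbs samplers use the same random set $S$. Since $\mathbf C_{ii}=0$, every walk that contributes to a term $j\ge1$ of \eqref{eq:dob} visits two distinct coordinates of $S$. This has probability at most $\theta^2$, and probability zero if $k=1$. One step therefore multiplies the vector of disagreement probabilities by at most
$$(1-\theta)I+\theta\mathbf C+\mathbf 1\{k>1\}\,\theta^2\sum_{j\ge2}\mathbf C^j.$$
The row sums, or the column sums, of this matrix are at most $1-\theta(1-\alpha)/2$. Starting one chain from $p(\cdot)$ gives the result.

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{l:thin}}\label{app:thin}

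For distinct groups, let $a_{KK'}=\sum_{i\in K,j\in K'}A_{ij}(f)$, and let $a_{KK}=0$. The row sums of $a$ are at most $mw$. Call a pair \emph{strong} if $a_{KK'}>\Lambda\theta mw$, and \emph{weak} otherwise. Put $w'=m'\Lambda\theta mw$. A family is \emph{good} if it satisfies three conditions:
\begin{itemize}
\item its connected components for strong pairs have at most $m'$ groups;
\item for each $K$, the sum of $a_{KK'}$ over weak pairs with $K'$ in the family is at most $w'$;
\item it has at most $m'\max\{1,\Lambda\theta q\}$ groups.
\end{itemize}

\paragraph{Item (i).}
A group belongs to at most $1/(\Lambda\theta)$ strong pairs. Counting rooted plane trees, there are at most $R(4/(\Lambda\theta))^{m'}$ connected sets of $m'+1$ groups. So the first condition fails with probability at most $R(4/\Lambda)^{m'}$.

For the other conditions, we use an argument of \citet{sss}. Let $h_K\in[0,1]$ satisfy $\theta\sum_Kh_K\le1/\Lambda$. Let $\Sigma$ be the sum of the $h_K$ over the random family, and let $\Pi$ be the sum of $h_{K_1}\cdots h_{K_{m'}}$ over ordered tuples of distinct members. Then $\bE\Pi\le\Lambda^{-m'}$. If $\Sigma\ge m'$, then $\Pi\ge\Sigma(\Sigma-1)\cdots(\Sigma-m'+1)\ge1$. Hence $\Sigma\ge m'$ has probability at most $\Lambda^{-m'}$.

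Apply this to the weak entries of each row divided by $\Lambda\theta mw$, and to $h_K=1/\max\{1,\Lambda\theta q\}$. The total failure probability is at most $3R(4/\Lambda)^{m'}\le R^{-2}$.

\paragraph{Item (ii).}
Let $f$ now denote the further restriction, whose influences can only be smaller, and let $M=mm'$. The components form an unknown partition into parts of at most $M$ coordinates. Each coordinate has total influence at most $w'$ from outside its part.

Evaluate the score on a set $\mathcal Q$ of points in which every pattern on every set of at most $2M$ coordinates appears. A random choice and a union bound show that such a set exists with $|\mathcal Q|=O(\log R)$. Call a set $T$ of at most $M$ coordinates \emph{admissible for $i$} if $|\partial_if(x)-\partial_if(y)|\le2w'$ for all $x,y\in\mathcal Q$ that agree on $T$. Link $i$ to $j$ if $j$ belongs to every set that is admissible for $i$, and merge linked groups.

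The unknown part of $i$ is admissible for $i$, so every merged group lies within one part. Suppose that $i$ and $j$ end up in different groups. Then some $T$ that is admissible for $i$ omits $j$. For any $x,y$ that differ only at $j$, choose $x',y'\in\mathcal Q$ that agree with them on $T$ and on the part of $i$. The triangle inequality along $x,x',y',y$ gives $|\partial_if(x)-\partial_if(y)|\le6w'$, so that $A_{ij}(f)\le3w'$. The total influence on $i$ from outside its merged group is thus at most $(3M+1)w'$.

\subsection{Proof of Lemma~\ref{l:gauss}}\label{app:gauss}

\paragraph{Construction.}
Order the coordinates of each group. For each word in $\{-1,1\}^m$, evaluate the score at the point where every group carries a prefix of this word. The difference $f(x_K,x_{-K})-f(\mathbf 1_K,x_{-K})$ is a telescoping sum of at most $m$ terms of the form $(x_i-1)\partial_if$. Replace each $\partial_if$ by its value at a queried point with the same pattern on $K$, which differs from it by at most $2w$. This defines a known function $f_K(x_K)$ within $4mw$ of the difference. Therefore $f'=f-\sum_Kf_K$ changes by at most $8mw\le1/2$ when one group changes.

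Consider a pair $(x_K,c_K)$, where $x_K$ has law proportional to $\nu_Ke^{f_K}$ and the coin $c_K\in\{0,1\}$ equals $1$ with probability $(2+\varphi_K(x_K))/4$. We generate it from $\zeta_K\sim\cN(0,I_2)$. The coin indicates whether the first coordinate exceeds a threshold. Given the coin, $x_K$ is obtained by cutting the range of the second coordinate into at most $2^m$ intervals. This defines $X_K$, and we set $F=f'\circ X$.

\paragraph{Items (i) to (iii).}
Item (ii) has just been shown. Tilting by $e^F$ multiplies the law of $X$ by $e^{f'}$, and preserves conditional laws given $X$. This gives $X(\zeta)\sim\mu$. Together with
$$\sqrt t\,\nabla F_t(z)=\bE\xi,\qquad t\,\nabla^2F_t(z)=\mathrm{Cov}(\xi)-I,$$
it also gives (iii). After tilting, $c_K=1$ has probability $(2+\bE_\mu\varphi_K)/4$. Given $c_K$, the first coordinate of $\zeta_K$ is still a standard Gaussian conditioned on a half-line. The two conditional means differ by at least $\sqrt{2/\pi}$, and $4\sqrt{\pi/2}\le6$. This proves (i).

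\paragraph{Item (iv).}
Given the other groups, $\xi_K$ has a density between $e^{-8mw}$ and $e^{8mw}$ with respect to $\cN(0,I_2)$. So $\bE\xi_K$ and $\mathrm{Cov}(\xi_K)-I_2$ are $O(mw)$.

Let $a$ be as in Appendix~\ref{app:thin}. Changing $x_{K''}$ multiplies the conditional density of $\xi_K$ by a factor between $e^{-4a_{KK''}}$ and $e^{4a_{KK''}}$. Hence it changes both the conditional law of $x_K$, in total variation, and $\bE[\xi_K|x_{-K}]$ by $O(a_{KK''})$. By \eqref{eq:dob}, for $w$ small, the laws of $x$ given two values of $x_{K'}$ can be coupled with at most two disagreeing groups in expectation. Summing the changes of $\bE[\xi_K|x_{-K}]$ over $K$ gives
$$\sum_{K\ne K'}\big|\bE[\xi_K|\xi_{K'}]-\bE\xi_K\big|=O(mw).$$
It follows that $\sum_{K\ne K'}\|\mathrm{Cov}(\xi_K,\xi_{K'})\|=O(mw)$. The operator norm of a symmetric matrix is at most its largest absolute row sum, which proves (iv).

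\subsection{Proof of Proposition~\ref{p:mean}}\label{app:mean}

Constants and powers of $\log R$ are at most $\Lambda$ for large $R$. We call a quantity \emph{negligible} if it decays faster than every power of $R$. A routine that is about to exceed its budget stops and returns an arbitrary value.

We use downward induction on $l$. Since $(\Lambda^2r)^\ell=r^{\ell-1/4}\le1/R$, an instance at level $\ell$ has a bounded number of free coordinates. Evaluating the score at all their configurations determines $\mu$.

Let $l<\ell$, and take $F$ from Lemma~\ref{l:gauss}. We apply Theorem~\ref{t:euclid}(a) with
$$V=F_{r^2},\qquad v=1-r^2,\qquad R^{-\omega}=r^2,\qquad s=\sigma_l/\Lambda^2=\Lambda\sigma_{l+1}/r.$$
We have $R^{-4}\le r^\ell\le s\le1/\Lambda$. By Lemma~\ref{l:gauss}(iv), the derivatives of $V$ are bounded by
$$Cw_l/r^2=Cr^4\Lambda^{6l+7}s\le r^2s,$$
so the theorem applies. It returns $\nabla F_1(0)$ with noise level $\sigma_l/\Lambda$. The affine maps of Lemma~\ref{l:gauss}(i), followed by the addition of independent noise, give the required output. It remains to simulate the queries.

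\paragraph{Reduction to active groups.}
At a query point $z$, call $K$ \emph{active} if $z_K$ is within $r\log R$ of one of the lines of $X_K$. By Lemma~\ref{l:gauss}(ii), the variable $\xi_K$ of Lemma~\ref{l:gauss}(iii) has density at most $2$ with respect to $\cN(0,I_2)$. Thus, under $\mu_{z,r^2}$, every inactive group equals $X_K(z_K)$, except with negligible probability. We fix the inactive groups to these values, at which $\psi_K$ is negligible.

For each coordinate of $\psi_K$, Jensen's inequality bounds the expected error of clipping to $[-\Lambda,\Lambda]$ by $2\,\bE(|N_K|-\Lambda)_+$, which is negligible too. Up to a negligible error, $\nabla_KV(z)$ is therefore zero for inactive groups. For active groups, it is $\Lambda/r$ times the mean of known functions bounded by $1$, under the instance in which only the active groups are free. Since $s\ge R^{-4}$, these errors are negligible in total variation once the noise is added.

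\paragraph{The active family is good.}
Consider a run with exactly distributed replies. By the last assertion of Theorem~\ref{t:euclid}, each query point is within $r$, in sup norm, of a vector $z^\circ\sim\cN(0,vI)$. The active family is contained in the family of groups for which $z^\circ_K$ is within $2r\log R$ of a line. These events are independent, with probability $O(r\log R)\le\theta$, where $\theta=\Lambda r$.

By Lemma~\ref{l:thin}, except with probability $R^{-2}$, the active groups can be merged into an instance of type $(q_{l+1},m_{l+1},w_{l+1})$. A merged group carries at most $2m'$ of the functions above. So $2m'$ independent calls to level $l+1$ produce the reply on the active groups, with noise level $\Lambda\sigma_{l+1}/r=s$. On the inactive groups we return pure noise.

\paragraph{Error and cost.}
Couple the simulated run with the exact one until their first discrepancy. There are at most $\Lambda$ queries, so the error $\varepsilon_l$ and the cost $Q_l$ satisfy
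$$\varepsilon_l\le R^{-2}+\Lambda(2R^{-2}+2m'\varepsilon_{l+1}),\qquad Q_l\le2^{m_l}+\Lambda\big(O(\log R)+2m'Q_{l+1}\big).$$
The stated bounds follow.

\subsection{Proof of Theorem~\ref{t:block}}\label{app:block}

Take the parameters \eqref{eq:param}. With singleton groups, $p(\cdot)$ is an instance of type $(d,1,\Gamma)$. A uniform set of $k$ coordinates satisfies the hypothesis of Lemma~\ref{l:thin}(i) with $\theta=k/d$, and $\theta\Gamma\le r^6$. Except with probability $R^{-2}$, its conditional law thus becomes an instance of type $(q_0,m_0,w_0)$. Let $F$ be its representation, with $\varphi_K=0$.

Let $(\mathbf B_u)_{u\le1}$ be a Brownian motion whose law is tilted by $e^{F(\mathbf B_1)}$, so that $X(\mathbf B_1)$ has the required law. This process is Markov. For $t'<t$, given $\mathbf B_{1-t}=z$, the density of $\mathbf B_{1-t'}$ at $z'$ is proportional to
$$\exp\Big(F_{t'}(z')-\frac{|z'-z|^2}{2(t-t')}\Big).$$
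Let $V(\xi)=F_{t/2}(z+\sqrt{t/2}\,\xi)$. If $\xi$ has the law in Theorem~\ref{t:euclid}(b), then $z+\sqrt{t/2}\,\xi$ follows this transition with $t'=7t/8$.

The derivatives of $V$ are $O(w_0)$ by Lemma~\ref{l:gauss}(iv). By Lemma~\ref{l:gauss}(iii) and the clipping above, two calls to level $0$ simulate a query with noise level $s=\Lambda\sigma_0=\Lambda^{-2}$. So Theorem~\ref{t:euclid}(b) applies with $R^{-\omega}=r^2$.

After $O(\log R)$ transitions we reach $t\le R^{-6}$, and we output $X(\mathbf B_{1-t})$. The path of one group has density at most $2$ with respect to Wiener measure. Hence one of its lines separates its positions at times $1-t$ and $1$ with probability $O(\sqrt t)$, and the output differs from $X(\mathbf B_1)$ with probability $O(R^{-2})$.

The total error is at most $\Lambda^{2\ell+3}R^{-2}\le1/R$, and the total cost is at most $\Lambda^{2\ell+3}\le R^\gamma$.

\subsection{Proof of Theorem~\ref{t:main}}\label{app:main}

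In case (i), put $c=1/(1-\alpha)$. Use Theorem~\ref{t:block} with exponent $\gamma'=\gamma/7$ and
$$R=R_1(c\Gamma d/\varepsilon)^3,\qquad k=\max\{1,\lfloor dR^{-\gamma'}/\Gamma\rfloor\},$$
where $R_1$ is large in terms of $\gamma$, and of $\alpha$ in case (i). If $k=1$, a step is instead performed exactly with one score. Note that $d/k\le\min\{d,2\Gamma R^{\gamma'}\}$.

Start from the product law $\nu(x)\propto\exp(x^\top\delta\log p(\mathbf 1))$. As $|\partial_i\log(\nu/p)|\le2\Gamma$, we have $\KL(\nu\|p)\le4\Gamma d$. By Proposition~\ref{p:gibbs} and Pinsker's inequality, $n=O(c(d/k)\log R)$ exact steps give error $\varepsilon/2$. Simulating them adds an error of at most $n/R\le\varepsilon/2$. The cost is $1+nR^{\gamma'}=O(c\Gamma R^{2\gamma'}\log R)$, as claimed.

\section{Proof of Theorem~\ref{t:euclid}}\label{app:euclid}

The notation of this appendix is independent of the previous ones. We write $u_t=\nabla V_t$. Then $u_t(y)=\bE\nabla V(X)$, where $X$ has density proportional to $\exp(V(x)-|x-y|^2/(2t))$. In particular $|u_t|\le L\sqrt n$. For $t\le1$, this density is $1/(2t)$-strongly log-concave, so it satisfies the Poincar\'e inequality $\mathrm{Var}\,h(X)\le2t\,\bE|\nabla h(X)|^2$ \citep{bgl}.

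\subsection{Derivatives of the smoothed gradient}

Tensors carry the Hilbert--Schmidt norm. A \emph{split} of a tensor is a partition of its indices into two nonempty sets, the inputs and the outputs. It turns the tensor into a linear map.

\begin{lemma}\label{l:split}
For $j\ge1$ and $t\le1$, every split of $\nabla^ju_t(y)$ has operator norm at most $C_jLt^{(1-j)/2}$.
\end{lemma}

\begin{proof}
The vector $Y=(X,\nabla V(X)/L)/(2\sqrt t)$ has Poincar\'e constant at most $1$. The tensor $\nabla^ju_t(y)$ is $t^{-j}$ times the joint cumulant of $\nabla V(X)$ and $j$ copies of $X$. It thus suffices to bound the splits of the cumulant tensors of $Y$ by constants depending only on their order.

Let $\Psi(\theta)=\log\bE e^{\theta^\top Y}$, and define the Appell polynomials $H_i(Y)=\nabla_\theta^ie^{\theta^\top Y-\Psi(\theta)}|_{\theta=0}$. They are centered for $i\ge1$. For a symmetric tensor $T$, we have $\partial_l\langle T,H_i\rangle=i\langle T_l,H_{i-1}\rangle$, where $T_l$ is the $l$-th slice of $T$. Iterating the Poincar\'e inequality gives $\bE\langle T,H_i\rangle^2\le(i!)^2|T|^2$. Therefore $\bE[H_i\otimes H_{i'}]$, split between its two factors, has norm at most $i!\,i'!$. Finally,
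$$\Psi(\theta+\theta')-\Psi(\theta)-\Psi(\theta')=\log\Big(1+\sum_{i,i'\ge1}\frac{\langle\bE[H_i\otimes H_{i'}],\theta^{\otimes i}\otimes\theta'^{\otimes i'}\rangle}{i!\,i'!}\Big).$$
Comparing Taylor coefficients writes each split of a cumulant as a fixed linear combination of tensor products of these maps, up to permutations of the inputs and of the outputs.
\end{proof}

\subsection{An exact identity}

Fix $y\in\bR^n$, $v\in(0,1]$ and $\sigma\in[s,1]$. For $\tau\in\bR$, let $a=(1+e^{-2\tau})^{-1/2}$ and $b=(1-a^2)^{1/2}$, so that $\dot a=ab^2$ and $\dot b=-a^2b$. As functions of $(\tau,\xi)\in\bR\times\bR^n$, define
$$P=y+\sqrt v\,a\xi,\qquad g=u_{vb^2}(P),\qquad U=|\xi|^2/2-V_{vb^2}(P).$$
Let $\pi_\tau\propto e^{-U}$. Its normalizing constant does not depend on $\tau$. Let $D=b\nabla_\xi$, and let $D^*W=\sum_i(W_iD_iU-D_iW_i)$ be its adjoint in $L^2(\pi_\tau)$. The matrix
$$J=Dg=\sqrt v\,ab\,\nabla^2V_{vb^2}(P)$$
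is symmetric. By Lemma~\ref{l:split}, all splits of $D^jJ$, for $j\ge0$, have norm at most $C_jLa$.

Let $\rho=e^{-|\xi|^2/2}$. For a function $h(\tau,\xi)=\bE h_0(P+\sqrt v\,bN)$, the heat equation gives $\partial_\tau(\rho h)=-b^2\,\mathrm{div}(\rho\nabla_\xi h)$. Taking $h_0=e^V$, and then $h_0=e^V\nabla V$, we obtain
\begin{equation}\label{eq:transport}
\partial_\tau\pi_\tau+\mathrm{div}(\pi_\tau\sqrt v\,ab^2g)=0,\qquad\cD g=D^*J,\qquad\text{where }\ \cD=\partial_\tau+\sqrt v\,ab^2g\cdot\nabla_\xi.
\end{equation}

Introduce a second variable $Z\in\bR^n$, and consider the flow
\begin{equation}\label{eq:flow}
\dot\xi=\sqrt v\,ab^2g-bJZ/\sigma,\qquad\dot Z=D^*J/\sigma.
\end{equation}
In the time variable $a\in[0,1)$, this vector field is smooth and grows at most linearly. We can thus start it at $a=0$, that is $\tau=-\infty$, from independent standard Gaussians $\xi^\circ,Z^\circ$.

Let $\nabla_Z^*$ be the adjoint of $\nabla_Z$ for the standard Gaussian law. The derivative of a function $h(\tau,\xi,Z)$ along \eqref{eq:flow} is
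\begin{equation}\label{eq:gen}
\cD h+D^*\big((J/\sigma)\nabla_Zh\big)-\nabla_Z^*\big((J/\sigma)Dh\big),
\end{equation}
because the second derivatives cancel. The last two terms have mean zero under $\pi_\tau\otimes\cN(0,I)$. By \eqref{eq:transport}, this density solves the continuity equation of the flow, so that
\begin{equation}\label{eq:law}
(\xi_\tau,Z_\tau)\sim\pi_\tau\otimes\cN(0,I)\qquad\text{for all }\tau.
\end{equation}
Along the flow, $\dot g=D^*J-J^2Z/\sigma$, and $g=u_v(y)$ initially. Hence
\begin{equation}\label{eq:identity}
u_v(y)+\sigma Z_\tau=\sigma Z^\circ+u_{vb^2}(P_\tau)+\frac1\sigma\int_{-\infty}^\tau J^2Z\,d\tau'.
\end{equation}
The left-hand side has law exactly $\cN(u_v(y),\sigma^2I)$. The algorithm computes the right-hand side.

To apply $J$ to a vector, we will use the Hamiltonian flow at fixed $\tau$,
\begin{equation}\label{eq:ham}
\xi'=bZ,\qquad Z'=-DU.
\end{equation}
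Its generator is $\nabla_Z^*D-D^*\nabla_Z$. It preserves $\pi_\tau\otimes\cN(0,I)$, and $g'=JZ$ along it.

\subsection{Smoothness of the trajectories}

\begin{lemma}\label{l:smooth}
For every $j\ge0$, the $j$-th time derivatives of $g$, $JZ$ and $J^2Z$ along \eqref{eq:flow} have $L^2$ norm at most $C_j\sqrt n$. The same holds for $g$ along \eqref{eq:ham} started from $\pi_\tau\otimes\cN(0,I)$. The constant $C_j$ depends only on $j$.
\end{lemma}

\begin{proof}
For a tensor field $W$, let $\|W\|_j$ be the sum of the $L^2(\pi_\tau\otimes\cN(0,I))$ norms of $(D,\nabla_Z)^iW$ for $i\le j$. All fields below are smooth with polynomial growth, which justifies integration by parts. Linear combinations have coefficients that are polynomials in $a,b,\sqrt v,\sigma\in[0,1]$.

We have $D^2U=b^2I-\sqrt v\,abJ$. With $M=a^2I+\sqrt v\,abJ$,
\begin{equation}\label{eq:comm}
D_lD^*W=D^*D_lW+(D^2U\,W)_l,\qquad\cD D=D\cD-MD,\qquad\cD D^*=D^*\cD-D^*M.
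\end{equation}
The first two relations follow by differentiation. The third is the adjoint of the second, since $\frac d{d\tau}\bE_{\pi_\tau}h=\bE_{\pi_\tau}\cD h$.

The first relation yields $\bE|D^*W|^2\le\bE|DW|^2+\bE[W^\top D^2U\,W]$. Commuting further derivatives and using the bounds on the splits of $D^iJ$, we get $\|D^*W\|_j\le C_j\|W\|_{j+1}$. The same bound holds for $\nabla_Z^*$. Both extend to tensors, by acting on one index and summing over the others.

\emph{Multipliers.} Let $\cT$ be the class of tensor fields, of order at least two, generated from $I$ and the $D^iJ/\sigma$ by four operations: linear combinations, permutations of indices, contraction of two members along one pair of indices, and $D^*$ on one index of a member of order at least three. It contains $M$ and $D^2U$. By \eqref{eq:comm} and the product rule, $\cT$ is stable under $D$. It is also stable under $\cD$, because \eqref{eq:transport} and \eqref{eq:comm} give $\cD J=D^*DJ+(D^2U-M)J$.

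We claim that for each $T\in\cT$, each split of $T$ and each $j$, there are $C$ and $j'$, depending only on $j$ and the expression of $T$, such that
$$\|TW\|_j\le C\|W\|_{j'}\qquad\text{for all }W.$$
Here the inputs of $T$ are contracted with some of the indices of $W$. We argue by induction on the expression.
\begin{itemize}
\item For the generators, this follows from the product rule, the bounds on the splits, and $L\le\sigma$.
\item For $D^*$ acting on the index $i$ of $T$, use $(D^*T)W=D^*((T_iW)_i)+\sum_iT_iD_iW$. Both terms involve a split of $T$.
\item For a contraction of two members, each factor has a free index, and there is at least one input and one output overall. So the factors can be ordered such that the first has an input and the second has an output. Apply them in this order, treating the contracted index as an output of the first and an input of the second.
\end{itemize}

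\emph{Conclusion.} Let $\cV$ be the class generated from $g$ by linear combinations, permutations, $D$, $\nabla_Z$, $D^*$, $\nabla_Z^*$, and the action of matrices of $\cT$ on one index. Lemma~\ref{l:split} gives $\|g\|_j\le C_j\sqrt n$. Each operation loses finitely many derivatives and no factor of $n$, so every member of $\cV$ has $L^2$ norm $O(\sqrt n)$.

The class $\cV$ contains $JZ=\nabla_Z^*Dg$ and $J^2Z$. It is stable under $\cD$, by \eqref{eq:transport}, \eqref{eq:comm} and the stability of $\cT$. It is therefore stable under \eqref{eq:gen} and under the generator of \eqref{eq:ham}. We conclude by \eqref{eq:law}.
\end{proof}

\subsection{Computation with noisy vectors}

\paragraph{Parameters.}
Let $E=\lceil8/\omega\rceil+1$ and $G=\lceil2E/\kappa\rceil$, and put $\lambda=R^{-\omega/G}$, $k_*=GE$ and $\delta=R^{-7}$. Then
\begin{equation}\label{eq:lambda}
L=\lambda^Gs,\qquad\lambda^{k_*-G}\le R^{-8},\qquad\lambda^{-E}\le R^{\kappa/2}.
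\end{equation}
Let $B=R^{\kappa'}$. We write $x\lesssim x'$ if $x\le CB^{C'}x'$, where $C'$ depends only on $\omega$ and $\kappa$, while $C$ may also depend on $\kappa'$. For example, $\log R\lesssim1$. The depths of all recursions below depend only on $\omega$ and $\kappa$. We can thus choose $\kappa'>0$ last, so small that every factor hidden in $\lesssim$ is at most $R^{\min\{\omega,\kappa\}/2}$ for large $R$.

\paragraph{Quadrature.}
Let $h$ be a random path on an interval of length between $1$ and $O(\log R)$. Suppose that, for every $j$, its $j$-th derivative has $L^2$ norm at most $C_jR^9$ at all times. Take a uniform grid with mesh of order $1/B$, and interpolate $h$ on each cell at $j$ nearby grid points.

The integral of the interpolant over any subinterval, and its derivative at the left endpoint, are linear combinations of $\lesssim1$ grid values, with total absolute coefficient $\lesssim1$. By Taylor's formula with integral remainder and Minkowski's inequality, their $L^2$ errors are at most $C_jR^9B^{1-j}\log R$. This is at most $\delta$ for a fixed $j$ that is large in terms of $\kappa'$.

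\paragraph{Circuits.}
A \emph{circuit} makes a fixed sequence of queries. Each query point, and the output, is a linear combination, with deterministic scalar coefficients, of input vectors, internal standard Gaussian vectors, and earlier replies. The \emph{weight} that such a combination puts on the inputs, or on the replies, is the sum of the absolute values of the corresponding coefficients. We write $\mathcal W_2$ for the quadratic Wasserstein distance.

\begin{lemma}\label{l:circuit}
Let $k\le k_*$ be an integer, $v\in(0,1]$, and $s\lambda^{-\max\{0,\lceil k/G\rceil\}}\le\sigma\le1$. There is a circuit $\mathsf M(k,v,\sigma)$, independent of $V$ and $y$, with $\lesssim1$ inputs and queries, such that:
\begin{enumerate}
\item[(i)] If the inputs are independent with law $\cN(y,vI)$, then the law of the output is at $\mathcal W_2$ distance $\lesssim\lambda^k\sqrt{vn}+\delta$ from $\cN(u_v(y),\sigma^2I)$.
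\item[(ii)] The output puts weight $0$ on the inputs and $\lesssim1$ on the replies. Each query point puts weight $\lesssim1$ on the inputs and $\lesssim1/s$ on the replies.
\item[(iii)] If $V=0$ in (i), then the distance is zero and each query point has law $\cN(y,vI)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first note a consequence of (ii). Fix all Gaussian vectors, including the noise of the replies, and change each input by at most $\Delta$. Since $L/s=R^{-\omega}$, an induction over the queries shows that each query point changes by $\lesssim\Delta$. Hence
\begin{equation}\label{eq:lip}
\text{the output changes by }\lesssim L\Delta.
\end{equation}

We use induction on $k$. For $k\le0$, query at one input and add noise of variance $\sigma^2-s^2$. The variable $X$ that defines $u_v(y)$ has mean $y+vu_v(y)$ and covariance at most $2vI$. So $\bE|X-y|^2\le3vn$, and (i) follows because $\nabla V$ is Lipschitz. Items (ii) and (iii) are clear.

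Let $k\ge1$. Then $\lambda\sigma\ge s$, so that
\begin{equation}\label{eq:gain}
L/(\lambda\sigma)\le\lambda^G=R^{-\omega}.
\end{equation}
The \emph{seeds} are the first input, written $Y^\circ=y+\sqrt v\,\xi^\circ$, and two internal Gaussians $Z^\circ$ and $Z^\dagger$. They determine the exact trajectory of \eqref{eq:flow}, which we follow until the time $\tau_1$ at which $b=\lambda$.

Let $x$ be a function of the seeds. We say that $x$ is \emph{$(\eta,e)$-available} if some circuit, with $\lesssim1$ queries and using the seeds and $\lesssim1$ fresh inputs, has the following property. The $\mathcal W_2$ distance between the conditional law of its output given the seeds and $\cN(x,\eta^2I)$ has $L^2$ norm $\lesssim e$. We call $\eta$ the noise and $e$ the error. The seeds are $(0,0)$-available, and $y$ is $(\sqrt v,0)$-available. Using runs that are independent given the seeds, we have three rules.
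\begin{itemize}
\item A combination $\sum_ic_ix_i$ of $\lesssim1$ available vectors is available with noise $\sum_i|c_i|\eta_i$ and error $\sum_i|c_i|e_i$.
\item The noise $\eta$ can be replaced by any $\eta'$ with $\eta\lesssim\eta'$, by averaging $\lesssim1$ runs and adding Gaussian noise. This does not increase the error or the weights.
\item If $x$ is $(\sqrt{v'},e)$-available, then feeding runs for $x$ to a circuit $\mathsf M(k',v',\sigma')$ with $k'<k$ makes $u_{v'}(x)$ available with noise $\sigma'$ and error $Le+\lambda^{k'}\sqrt{v'n}+\delta$. This follows from (i) and \eqref{eq:lip}.
\end{itemize}

We use two kinds of recursive calls, both allowed by the induction hypothesis. \emph{Coarse} calls are to $\mathsf M(k-G,\cdot,\lambda\sigma)$, and \emph{fine} calls are to $\mathsf M(k-1,\cdot,\sigma)$. Their own errors are at most
$$e_{\rm c}=\lambda^{k-G}\sqrt{vn}+\delta\qquad\text{and}\qquad e_{\rm f}=\lambda^{k-1}\sqrt{vn}+\delta.$$
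Below, $(\sigma',e')$ stands for $(\lambda\sigma,e_{\rm c})$ or $(\sigma,e_{\rm f})$, according to the kind used. Errors are always measured from exact trajectories. Quadrature is therefore applied only to exact trajectories, and we need nothing about the laws of the iterates.

\emph{Step 1: multiplication by $J$.} Fix $\tau\le\tau_1$. Let $(\xi,W)\sim\pi_\tau\otimes\cN(0,I)$ be functions of the seeds. Suppose that $P$ is $(\sqrt v\,b,e)$-available and $W$ is $(1,e)$-available. We show that $g$ and $JW$ are $(\sigma',Le+e')$-available.

Along \eqref{eq:ham} started from $(\xi,W)$, we have, for $\theta\in[0,1]$,
$$P(\theta)=(1-\cos b\theta)\,y+\cos(b\theta)\,P+\sqrt v\,a\sin(b\theta)\,W+va^2b\int_0^\theta\sin(b(\theta-\theta'))\,u_{vb^2}(P(\theta'))\,d\theta'.$$
The first three terms have noise $\lesssim\sqrt v\,b$. Dropping the integral makes every $P(\theta)$ available with noise $\sqrt v\,b$ and error $e+\sqrt n$.

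Suppose that all grid values of $P(\theta)$ are $(\sqrt v\,b,\tilde e)$-available. Lemma~\ref{l:smooth} justifies quadrature of the integral. By the three rules, the grid values are then available with the same noise and error $e+L\tilde e+e'$. After $O(1/\omega)$ such Picard iterations, the error is $e+e'$. So the grid values of $u_{vb^2}(P(\theta))$ are $(\sigma',Le+e')$-available. The value of this path at $0$ is $g$, and its derivative at $0$ is $JW$.

\emph{Step 2: multiplication by $J^2$.} Suppose that $P_\tau$ is $(\sqrt v\,b,e)$-available and $Z_\tau$ is $(1,e)$-available. With $J=J(\tau,\xi_\tau)$ fixed, consider for $\theta\in[0,1]$
$$W_1'=\frac{JW_2}{\lambda\sigma},\qquad W_2'=-\frac{JW_1}{\lambda\sigma},\qquad W_1(0)=Z^\dagger,\quad W_2(0)=Z_\tau.$$
As $J$ is symmetric, this is a rotation. By \eqref{eq:law}, each $W_i(\theta)$ is standard Gaussian and independent of $\xi_\tau$, so Step 1 applies to it. By \eqref{eq:gain}, its $j$-th derivative has $L^2$ norm at most $C_j\sqrt n$.

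Run Picard iterations with coarse calls, starting from the constant path. The noise stays equal to $1$, and an error $\tilde e$ becomes $e+\lambda^G\tilde e+e_{\rm c}/(\lambda\sigma)$. After $O(1/\omega)$ iterations, the grid values are $(1,e+e_{\rm c}/(\lambda\sigma))$-available. Now $J^2Z_\tau/\sigma=\lambda\,(JW_1)'(0)$. Applying Step 1 once more, with either kind of call, and differentiating, we find that
\begin{equation}\label{eq:J2}
J^2Z_\tau/\sigma\quad\text{is}\quad\big(\lambda\sigma',\ \lambda(Le+\lambda^Ge_{\rm c}+e')\big)\text{-available}.
\end{equation}

\emph{Step 3: the main flow.} By \eqref{eq:flow} and \eqref{eq:identity},
\begin{align*}
P_\tau&=(1-a)y+aY^\circ+\sqrt v\,a\int_{-\infty}^\tau\big(\sqrt v\,ab^2g-bJZ/\sigma\big)\,d\tau',\\
Z_\tau&=Z^\circ+\frac{u_{vb^2}(P_\tau)-u_v(y)}\sigma+\int_{-\infty}^\tau\frac{J^2Z}{\sigma^2}\,d\tau',
\end{align*}
where the integrands are evaluated at time $\tau'$. They have $L^2$ norm $O(e^{\tau'}\sqrt n)$, so the times before $-20\log R$ contribute less than $\delta$. On $[-20\log R,\tau_1]$, quadrature is justified by Lemma~\ref{l:smooth} and $\sigma\ge R^{-4}$.

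Start from the guesses $(1-a)y+aY^\circ$ and $Z^\circ$, whose errors are $\lesssim\sqrt n$. Run Picard iterations using Steps 1 and 2, with coarse calls only, including for $u_v(y)$. The noise of the new $P_\tau$ is
$$\lesssim\sqrt v\,(1-a+\lambda)\lesssim\sqrt v\,b,$$
because $1-a\le b$ and $\lambda\le b$. The noise of the new $Z_\tau$ is $\lesssim\lambda\le1$. So the hypotheses of Steps 1 and 2 are preserved. An error $e$ becomes $(Le+e_{\rm c})/\sigma$. After $O(1/\omega)$ iterations, for every $\tau$ in the interval,
\begin{equation}\label{eq:avail}
P_\tau\text{ is }(\sqrt v\,b,\ e_{\rm c}/\sigma)\text{-available},\qquad Z_\tau\text{ is }(1,\ e_{\rm c}/\sigma)\text{-available}.
\end{equation}

\emph{Step 4: the output.} We compute the right-hand side of \eqref{eq:identity} at time $\tau_1$. A fine call with variance $v\lambda^2$ makes $u_{v\lambda^2}(P_{\tau_1})$ available with noise $\sigma$ and error
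$$Le_{\rm c}/\sigma+\lambda^{k-1}\sqrt{v\lambda^2n}+\delta.$$
By \eqref{eq:J2} with fine calls, and quadrature, the integral term is available with noise $\sigma$ and error $\lambda^Ge_{\rm c}+\lambda e_{\rm f}+\delta$. By \eqref{eq:gain}, both errors are $\lesssim\lambda^k\sqrt{vn}+\delta$.

Hence $u_v(y)+\sigma Z_{\tau_1}$ is $(\sigma,\lambda^k\sqrt{vn}+\delta)$-available. By \eqref{eq:law}, the unconditional law of the corresponding output is within this error of $\cN(u_v(y),2\sigma^2I)$. We define $\mathsf M(k,v,\sigma)$ as the average of two such runs with independent seeds. This proves (i).

\emph{Proof of (ii).} Apart from internal Gaussians, the output combines outputs of recursive calls with total coefficient $\lesssim1$. The first assertion follows by induction. Every query belongs to a recursive call. By the formulas in Steps 1 to 3, each input of that call combines internal Gaussians, inputs of $\mathsf M(k,v,\sigma)$ with total coefficient $\lesssim1$, and outputs of earlier recursive calls with total coefficient $\lesssim1/(\lambda\sigma)\le1/s$. These outputs put no weight on their own inputs, so the factor $1/s$ does not compound. This gives the second assertion.

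\emph{Proof of (iii).} If $V=0$, all integrands vanish and all initial guesses are exact. By induction, all errors are zero. Given the seeds, a recursive call with variance $v'$ then receives independent inputs with law $\cN(x,v'I)$, where $x\sim\cN(y,(v-v')I)$. By induction, its query points have law $\cN(y,vI)$.
\end{proof}

\subsection{End of the proof}

Take $y=0$, so that the algorithm can generate the inputs itself. Let $\sigma=R^\kappa s/2$. By \eqref{eq:lambda}, Lemma~\ref{l:circuit} applies with $k=k_*$, and $e_{\rm c}\lesssim\delta$.

\paragraph{Item (a).}
The output of $\mathsf M(k_*,v,\sigma)$ is within $\mathcal W_2$ distance $R^{-6}$ of $\cN(u_v(0),\sigma^2I)$. Add independent noise with law $\cN(0,3\sigma^2I)$. Since
$$\TV\big(\cN(x,\eta^2I),\cN(x',\eta^2I)\big)\le|x-x'|/(2\eta),$$
the total variation error is at most $R^{-6}/\sigma\le R^{-2}$.

Now run the same circuit with $V=0$ and the same Gaussian vectors, including the noise of the replies. Its query points have law $\cN(0,vI)$, by Lemma~\ref{l:circuit}(iii). Corresponding replies of the two runs differ by a value of $\nabla V$, hence by at most $L$ in sup norm. By Lemma~\ref{l:circuit}(ii), corresponding query points differ by $\lesssim L/s=R^{-\omega}$, hence by at most $R^{-\omega/2}$.

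\paragraph{Item (b).}
Let $v=1$, and let $\mathbf B$ be a Brownian motion on $[0,1]$ whose law is tilted by $e^{V(\mathbf B_1)}$. The required law is that of $\mathbf B_{1/4}$. Given $\mathbf B_{1/2}$, it is $\cN(\mathbf B_{1/2}/2,I/8)$, since tilting does not affect the bridge.

By \eqref{eq:law}, the position $P_0$ at time $\tau=0$ has the law of $\mathbf B_{1/2}$. By \eqref{eq:avail}, $P_0/2$ is $(1/4,R^{-3})$-available. Adding independent noise with law $\cN(0,I/16)$ to one run gives the law of $\mathbf B_{1/4}$, with total variation error at most $R^{-2}$.

In both cases the number of queries is $\lesssim1$, hence at most $R^\kappa$. \qed

\end{document}
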